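\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\RR}{\mathcal R}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\OO}{\mathcal O}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Controllability of a nanowire from perturbed walls]{Approximate controllability of a ferromagnetic nanowire from perturbed walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Landau-Lifschitz equation on an infinite nanowire, controlled by one scalar function of time, the intensity of a uniform field parallel to the wire. The phase space consists of the states that differ from a domain wall by an $H^2$ function. From an exact wall, the reachable set is a curve, along which position and angle are locked together. We prove that from every other state whose energy is less than that of three walls, the reachable set is dense in the whole phase space. The same holds, with no restriction on the energy, for an open dense set of initial states. No bound is imposed on the control time or on the size of the field.
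\end{abstract}

\maketitle

\section{Introduction and main result}

In the theory of micromagnetism \cite{Brown}, the state of a ferromagnet is a unit vector field $u$, the magnetic moment. It obeys the Landau-Lifschitz equation \cite{LL}: it precesses around an effective field while relaxing towards it. We work with the model of an infinite nanowire $\R e_1$ studied by Carbou, Labb\'e and Tr\'elat in \cite{CLT},
\begin{equation}\label{sys}
u_t=-u\wedge(h(u)+\delta e_1)-u\wedge\big(u\wedge(h(u)+\delta e_1)\big),
\qquad h(u)=u_{xx}-u_2e_2-u_3e_3 .
\end{equation}
The control is the real function $\delta(t)$. It acts in the same way at all points of the wire.

Let $R_\theta$ be the rotation of angle $\theta$ around $e_1$. The \emph{walls} are the elements of
\[
\W=\{R_\theta M_0(\cdot-\sigma)\ :\ \theta,\sigma\in\R\},\qquad
M_0(x)=\Big(\tanh x,\,0,\,\frac1{\cosh x}\Big).
\]
Our phase space is $\X=\{u:\R\to S^2\ :\ u-M_0\in H^2\}$, with the $H^2$ distance. The energy
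\begin{equation}\label{energy}
E(u)=\frac12\int_\R\big(|u_x|^2+1-u_1^2\big)\,dx\ \ge\ \int_\R|\partial_xu_1|\,dx
\end{equation}
has minimum $2$ on $\X$, attained at the walls.

For bounded $\delta$, the Cauchy problem has a unique maximal solution continuous with values in $\X$. It depends continuously on the initial state, exists as long as its energy is bounded, and satisfies
\begin{equation}\label{diss}
\frac{d}{dt}E(u)=-\|u\wedge h(u)\|_{L^2}^2-\delta\,\langle u\wedge h(u),u\wedge e_1\rangle_{L^2}
\end{equation}
(see \cite[Theorem 4.1]{CI}, where the precession has the opposite sign, which amounts to changing $u_2$ into $-u_2$). The right-hand side is at most $\delta^2E(u)/2$, so solutions are global.

Set $s(t)=\int_0^t\delta$. Goussev, Robbins and Slastikov \cite{GRS} observed that
\begin{equation}\label{exact}
R_{\theta+s(t)}M_0(x-\sigma+s(t))
\end{equation}
solves \eqref{sys} for every control. For constant $\delta$, this is the travelling wall $u^{\delta,\theta,\sigma}$ of \cite{CLT}. Thus a wall remains a wall, and the sum of its angle and its position is conserved.

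The stability of these solutions has been studied in \cite{CL,CLT,Jiz,GGRS,CI}, that of pairs of walls in \cite{CF}, and the instabilities caused by strong constant fields in \cite{GGRS,Jiz,RS}. In particular, C\^ote and Ignat \cite[Theorem 1.4]{CI} give constants $\delta_0,C>0$ with the following property. If $\|\delta\|_{L^\infty}<\delta_0$ and $u(0)$ is at $H^1$ distance $\eta<\delta_0$ from $R_\theta M_0(\cdot-\sigma)$, then
\begin{equation}\label{weak}
\|u(t)-R_{\theta'+s(t)}M_0(\cdot-\sigma'+s(t))\|_{H^1}\le C\eta e^{-t/C}
\end{equation}
for some $\theta',\sigma'$ with $|\theta'-\theta|+|\sigma'-\sigma|\le C\eta$.

Concerning controllability, the position of a wall is controlled in \cite{CLT,CLT2}, and steady states of a finite wire in \cite{PT}. Results for the full state have been obtained with fields that depend on the space variable. These are either low Fourier modes \cite{BHM} or arbitrary functions supported in a subdomain \cite{JT}; see also \cite{Liu,CX} for the harmonic map heat flow. For System \eqref{sys}, the authors of \cite{CLT} expected that even the angle of the wall could not be controlled. Formulas \eqref{exact} and \eqref{weak} confirm this for exact walls, and for weak fields near a wall.

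We ask what can be reached from a wall that is \emph{not exact}, when strong fields are allowed. To our knowledge this question has not been considered. Let $\RR(u_0)$ be the set of all states $u(T)$, where $T\ge0$ and $u$ solves \eqref{sys} with $u(0)=u_0$ for some piecewise constant control. Let $\G$ be the set of all $u_0\in\X$ such that $\RR(u_0)$ is dense in $\X$.

\begin{theorem}\label{thm}
Let $u_0\in\X$ satisfy $E(u_0)<6$, and assume that $u_0$ is not a wall. Then $u_0\in\G$. That is, for every $u^*\in\X$ and every $\varepsilon>0$, there exist $T>0$ and a piecewise constant control $\delta:[0,T]\to\R$ such that the solution of \eqref{sys} issued from $u_0$ satisfies
\[
\|u(T)-u^*\|_{H^2}\le\varepsilon .
\]
Moreover, $\G$ is open and dense in $\X$.
\end{theorem}

Below the energy of three walls, the alternative is therefore complete: a reachable set is either one of the curves \eqref{exact} or a dense set. The target is arbitrary. It may have any energy, and may for instance consist of many alternating domains at prescribed places. In particular, the angle of a travelling wall can be chosen independently of its position.

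\begin{corollary}\label{cor}
Let $u_0\in\G$, $|\delta_2|<\delta_0$, $\theta_2,\sigma_2\in\R$ and $\varepsilon>0$. There exist a piecewise constant control, equal to $\delta_2$ for large $t$, and $\theta',\sigma'$ with $|\theta'-\theta_2|+|\sigma'-\sigma_2|\le\varepsilon$, such that $\|u(t)-u^{\delta_2,\theta',\sigma'}(t)\|_{H^1}\to0$ as $t\to+\infty$.
\end{corollary}

The control is built from three operations. First, the wall is shaken rapidly between two distant positions. The averaged system has a slowly damped internal mode, which keeps a trace of the initial perturbation while the rest of it dies out. Second, the shaking is slightly modulated, so that this mode emits spin waves with prescribed complex amplitudes. Because of precession, these waves can decay more slowly in space than the tail of the wall, and far from the wall they compose a very small copy of the target. Third, a strong pulse magnifies this copy.

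Several tools are borrowed. Absorbing a control into its own flow and then convexifying is classical in geometric control theory \cite{Jur,AS}, and strong uniform fields are used in \cite{Liu,JT} to push a state towards a constant. The cone argument of Lemma \ref{cone} comes from the theory of inertial manifolds \cite{MS}, and the density argument of Lemma \ref{dense} from that of hypercyclic operators \cite{GS}.

By \eqref{weak}, strong fields cannot be avoided. Nor can long times (Remark \ref{time}). Unlike the control of \cite{CLT}, ours depends on the initial perturbation, and we do not estimate its robustness. We also do not decide whether $\G=\X\setminus\W$. By the theorem, this amounts to steering every state below the energy level $6$.

\section{Proof of Theorem \ref{thm}}

We first choose coordinates in which the system is semilinear, and average it. We then study the internal mode of the averaged system and use it to reach the target. We repeatedly use the following consequence of continuous dependence: if $u'\in\overline{\RR(u)}$, then $\overline{\RR(u')}\subset\overline{\RR(u)}$. We write $d(u)$ for the distance from $u$ to the closed set $\W$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\R,\C)$.

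\subsection{Adapted coordinates and averaging}

As in \cite{LN}, we identify $S^2$ with $\C\cup\{\infty\}$, here through $w=(u_3-iu_2)/(1-u_1)$. Distances between states always refer to the $S^2$-valued maps. The wall $M_0$ becomes $e^x$, the rotation $R_\theta$ becomes multiplication by $e^{i\theta}$, and $\W=\{e^{x+z}:z\in\C\}$.

On tangent vectors, $-u\wedge\cdot$ is multiplication by $i$. The tangential parts of $u_{xx}$, $e_1$ and $-u_2e_2-u_3e_3$ are $w_{xx}-2\bar ww_x^2/(1+|w|^2)$, $w$ and $u_1w$ respectively. Set
\[
c=1+i,\qquad w=e^{cs(t)}v .
\]
Multiplication by $e^{cs}$ is a diffeomorphism of the sphere fixing $\pm e_1$, so it acts continuously on $\X$. System \eqref{sys} becomes
\begin{equation}\label{eqv}
v_t=c\,Q_{s(t)}(v),\qquad Q_s(v)=v_{xx}-v-\frac{2\bar v\,(v_x^2-v^2)}{e^{-2s}+|v|^2}.
\end{equation}
For $z\in\C$, define the isometries of $\X$
\[
(\Gamma_zv)(x)=e^{i\Im z}v(x+\Re z),\qquad (Jv)(x)=1/v(-x).
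\]
The first preserves \eqref{eqv}. The second preserves it up to changing $s$ into $-s$. Hence $\RR(\Gamma_zu)=\Gamma_z\RR(u)$ and $\RR(Ju)=J\RR(u)$. Note also that $J\Gamma_z=\Gamma_{-z}J$.

Next, write
\begin{equation}\label{chart}
v=\frac{e^x+r}{1-e^xr}.
\end{equation}
For each $x$, this is a rotation of the sphere sending $0$ to $M_0(x)$. Thus $r\mapsto v$ is a homeomorphism, bi-Lipschitz near $0$, from $H^2(\R,\C)$ onto the set of states that differ from $-M_0(x)$ at every $x$. After division by $\partial v/\partial r$, the vectors $v_x$ and $v$ become
\[
P=r_x+\frac{1+r^2}{2\cosh x},\qquad K=\frac{1-r^2}{2\cosh x}-r\tanh x .
\]
The first component of the state $v$ is
\[
\nu=\frac{|v|^2-1}{|v|^2+1}=\frac{(1-|r|^2)\tanh x+2\Re r/\cosh x}{1+|r|^2}\in[-1,1],
\]
and \eqref{eqv} reads
\begin{equation}\label{eqr}
r_t=c\Big(P_x+\frac{rP}{\cosh x}-\frac{2\bar rP^2}{1+|r|^2}+\nu K
-\frac{\tanh s}{1+\nu\tanh s}\,\frac{4\bar K(P^2-K^2)}{(1+|r|^2)^2}\Big).
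\end{equation}

Finally, for a number $s_0>0$ to be fixed below, set
\[
\rho(x)=(2\cosh2x+2\cosh2s_0)^{-1/2},\qquad y=(2\rho\cosh x)\,r .
\]
We call $y$ the \emph{coordinate} of $v$. The factor $2\rho\cosh x$ and its inverse are bounded together with their derivatives. Therefore \eqref{eqr} has the form $y_t=cy_{xx}+\Phi_s(y)$, where $\Phi_s(y)$ is a smooth function of $(s,x,y,y_x)$ that vanishes for $y=y_x=0$. The derivatives of this function are bounded uniformly in $x$ when the other variables are bounded. So $(s,y)\mapsto\Phi_s(y)$ is Lipschitz from bounded subsets of $\R\times H^2$ into $H^1$. This equation and the averaged ones below are thus locally well posed in $H^2$.

\begin{lemma}\label{aver}
Let $s_1,\dots,s_m\in\R$, and let $p_1,\dots,p_m$ be piecewise continuous nonnegative functions on $[0,T]$, $T>0$, with sum $1$. Let $y\in C([0,T],H^2)$ solve
\begin{equation}\label{relax}
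y_t=cy_{xx}+\sum_jp_j(t)\Phi_{s_j}(y),
\end{equation}
and let $v(t)$ be the state with coordinate $y(t)$. Then $e^{c\sigma}v(T)\in\overline{\RR(v(0))}$ for every $\sigma\in\R$.
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $n$ equal intervals. Take a step function which, on each such interval $I$, equals $s_j$ during a time $\int_Ip_j$. Modify it on a set of measure at most $1/n$ into a continuous piecewise affine function $s^n$, bounded uniformly in $n$, with $s^n(0)=0$ and $s^n(T)=\sigma$.

The functions $f_n=\Phi_{s^n}(y)-\sum_jp_j\Phi_{s_j}(y)$ are bounded in $H^1$. Since $y$ is uniformly continuous, $\int_0^tf_n\to0$ in $H^1$, uniformly in $t$. It follows that
\[
\eta_n=\sup_{t\le T}\Big\|\int_0^te^{c(t-t')\partial_{xx}}f_n(t')\,dt'\Big\|_{H^2}\longrightarrow0 .
\]
Indeed, the times $t'>t-\eta$ contribute $O(\sqrt\eta)$, and on the remaining interval one integrates by parts.

Let $y^n$ solve $y^n_t=cy^n_{xx}+\Phi_{s^n}(y^n)$ with $y^n(0)=y(0)$. As long as $\|y^n-y\|_{H^2}\le1$,
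\[
\|y^n(t)-y(t)\|_{H^2}\le\eta_n+C\int_0^t(t-t')^{-1/2}\|y^n(t')-y(t')\|_{H^2}\,dt' .
\]
By the singular Gronwall lemma, $y^n$ exists on $[0,T]$ for large $n$, and $y^n(T)\to y(T)$. The piecewise constant control $(s^n)'$ steers $v(0)$ to $e^{c\sigma}v^n(T)$, where $v^n$ has coordinate $y^n$.
\end{proof}

We mostly use the two values $\pm s_0$, with weights $(1\pm\beta(t))/2$, where $|\beta|\le1$. To first order, $v=e^x(1+\zeta)$ with $\zeta=y/\rho$, and the linearization of \eqref{eqv} is
\[
\zeta_t=c\big(\zeta_{xx}-2\tanh(x+s)\zeta_x\big).
\]
Define
\begin{gather*}
F=-\frac{\rho'}\rho=\frac{\tanh(x+s_0)+\tanh(x-s_0)}2,\qquad b=\tanh(x+s_0)-\tanh(x-s_0)>0,\\
\ell=\partial_x+F,\qquad \LL=\ell^*\ell=-\partial_{xx}+V,\qquad V=F^2-F'.
\end{gather*}
Then \eqref{relax} becomes
\begin{equation}\label{main}
y_t+c\LL y=-c\beta\,b\,\ell y+N(y)+\beta N_1(y).
\end{equation}
The functions $b$, $1-V$ and their derivatives are $O(e^{-2|x|})$. The remainders $N$ and $N_1$ vanish to second order at $y=y_x=0$. Hence, on the unit ball of $H^2$, both satisfy
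\begin{gather}
|N(y)|+|\partial_xN(y)|\le C\|y\|_{H^2}\,(|y|+|y_x|+|y_{xx}|)\quad\text{pointwise},\label{N1}\\
\|N(y)-N(\tilde y)\|_{H^k}\le C(\|y\|_{H^2}+\|\tilde y\|_{H^2})\|y-\tilde y\|_{H^{k+1}},\quad k=0,1.\label{N2}
\end{gather}

The operator $\LL$ is selfadjoint and nonnegative, with kernel $\C\rho$ and essential spectrum $[1,\infty)$. Its nonzero spectrum is that of $\ell\ell^*=-\partial_{xx}+F^2+F'$. In the variable $x/s_0$, the operator $s_0^2\ell\ell^*$ is a Schr\"odinger operator with nonnegative potential. As $s_0\to\infty$, this potential tends to $0$ locally uniformly in $(-1,1)$, and to $+\infty$ uniformly outside. By the min-max principle, its first two eigenvalues tend to the Dirichlet eigenvalues $\pi^2/4$ and $\pi^2$ of $(-1,1)$. We can therefore fix $s_0$, once and for all, so that
\begin{equation}\label{spec}
\operatorname{Spec}\LL\subset\{0,\mu\}\cup[3\mu,\infty),\qquad0<\mu<10^{-4},
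\end{equation}
where $\mu$ is a simple eigenvalue.

Let $\psi$ be a real normalized eigenfunction for $\mu$. This is the internal mode. The function $\psi$ and its derivatives are $O(e^{-0.9|x|})$. Moreover $\ell\psi$ is the ground state of $\ell\ell^*$, so it has a constant sign.

\subsection{Stability properties of the averaged system}

In this subsection $\beta=0$. The equation is then $v_t=\frac c2(Q_{s_0}+Q_{-s_0})(v)$, and it is invariant under $\Gamma_z$ and $J$.

\begin{lemma}\label{stab}
There exist $\varepsilon_1,C>0$ such that, if $d(v_0)<\varepsilon_1$, the solution $v$ issued from $v_0$ is global and converges to a wall $e^{x+z}$. For some $A\in\C$, the coordinate $y(t)$ of $\Gamma_{-z}v(t)$ satisfies
\begin{equation}\label{asym}
\|y(t)\|_{H^2}\le Cd(v_0),\qquad\|y(t)-Ae^{-c\mu t}\psi\|_{H^2}\le Ce^{-2\mu t}.
\end{equation}
The quantities $z(v_0)\in\C/2\pi i\mathbb Z$ and $A(v_0)$ depend continuously on $v_0$.
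\end{lemma}

\begin{proof}
By symmetry, we may assume that the coordinate of $v_0$ is $O(d(v_0))$. The coordinate $Y_z$ of $e^{x+z}$ is a stationary solution, smooth in $z$, and $Y_z=z\rho+O(|z|^2)$ in $H^2$. As in \cite{CL,CLT}, decompose the coordinate of $v(t)$ as $Y_{z(t)}+g(t)$ with $g\perp\rho$. Then
\[
\tfrac d{dt}Y_z+g_t+c\LL g=N(Y_z+g)-N(Y_z).
\]
Projecting on $\rho$ and using \eqref{N2}, we obtain
\[
|z'|+\|g_t+c\LL g\|_{H^1}\le C(|z|+\|g\|_{H^2})\|g\|_{H^2}.
\]
On $\rho^\perp$, the semigroup $e^{-ct\LL}$ has norm at most $Ce^{-\mu t}$ in $H^2$, and at most $C(1+t^{-1/2})e^{-\mu t}$ from $H^1$ to $H^2$. Duhamel's formula and a continuity argument give $|z'|+\|g\|_{H^2}\le Cd(v_0)e^{-3\mu t/4}$ for all $t\ge0$. So $z(t)$ has a limit $z$, and the coordinate $y$ of $\Gamma_{-z}v$ satisfies $\|y\|_{H^2}\le Cd(v_0)e^{-3\mu t/4}$.

It follows that $\|N(y)\|_{H^1}\le Ce^{-\gamma t}$ with $\gamma=3\mu/2$. Set
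\[
A=\langle y(0),\psi\rangle+\int_0^\infty e^{c\mu t}\langle N(y),\psi\rangle\,dt .
\]
Integrate the components of \eqref{main} along $\rho$ and $\psi$ from $+\infty$, and the remaining component from $0$. By \eqref{spec}, this gives $\|y-Ae^{-c\mu t}\psi\|_{H^2}\le Ce^{-\gamma t}$. Hence $\|y\|_{H^2}\le Ce^{-\mu t}$, and the same argument applies with $\gamma=2\mu$. Finally $z$, and then $A$, are locally uniform limits of continuous functions of $v_0$.
\end{proof}

Define the open set
\[
\U=\{v_0\in\X\ :\ d(v_0)<\varepsilon_1,\ A(v_0)\ne0\}.
\]
The condition $A\neq0$ means that the distance to the limit wall is not $O(e^{-2\mu t})$. So $\U$ is invariant under $\Gamma_z$ and $J$. The next lemma says that the set $\{A=0\}$ is almost orthogonal to $\psi$.

\begin{lemma}\label{cone}
There exists $C>0$ such that the following holds for small $\varepsilon$. If two states $v^1,v^2$ have coordinates $y^1,y^2$ of $H^2$ norm at most $\varepsilon$, and $A(v^1)=A(v^2)=0$, then
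\[
|\langle y^1-y^2,\psi\rangle|\le C\sqrt\varepsilon\,\|y^1-y^2\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $z=z(v^1)-z(v^2)=O(\varepsilon)$. The solutions issued from $v^1$ and $\Gamma_zv^2$ have the same limit. By \eqref{asym}, their coordinates remain $O(\varepsilon)$ in $H^2$, and the difference $\xi(t)$ of these coordinates is $O(e^{-2\mu t})$. By \eqref{N2},
\[
\|\xi_t+c\LL\xi\|_{L^2}\le C\varepsilon\|\xi\|_{H^1}.
\]
Let $\Pi$ be the orthogonal projection on the span of $\rho$ and $\psi$. Set $\xi_\perp=\xi-\Pi\xi$ and
\[
p=\|\Pi\xi\|_{L^2}^2,\qquad n=\|\xi_\perp\|_{L^2}^2,\qquad k=\langle\LL\xi_\perp,\xi_\perp\rangle\ge3\mu n .
\]
Since $\|\xi\|_{H^1}^2\le C(p+k)$, there exists $C_1$ such that
\[
p'\ge-2\mu p-C_1\varepsilon(p+k),\qquad n'\le-2k+C_1\varepsilon(p+k).
\]
Take $\eta=2C_1\varepsilon$, which we may assume to be at most $\mu$. Then
\[
(p-\eta n)'\ge-3\mu p+\eta k\ge-3\mu(p-\eta n).
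\]
Thus $e^{3\mu t}(p-\eta n)$ is nondecreasing. It tends to $0$, so it is nonpositive, and
\begin{equation}\label{cone2}
\|\Pi\xi(0)\|_{L^2}\le C\sqrt\varepsilon\,\|\xi(0)\|_{L^2}.
\end{equation}

In the variable $r$, translations and rotations are generated by $P$ and $iK$. In the variable $y$, these generators are $\rho$ and $i\rho$, up to $O(|y|+|y_x|)$. Therefore
\[
\xi(0)=y^1-y^2-z\rho+O(\varepsilon|z|)\quad\text{in }L^2 .
\]
The component along $\rho$ in \eqref{cone2} gives $|z|\le C\|y^1-y^2\|_{L^2}$. The component along $\psi$ then gives the result.
\end{proof}

\subsection{Excitation of the internal mode}

\begin{proposition}\label{excite}
There exists $\varepsilon_0>0$ such that $\RR(u_0)$ meets $\U$ whenever $0<d(u_0)<\varepsilon_0$.
\end{proposition}

\begin{proof}
Assume that $\RR(u_0)$ does not meet $\U$. Since $\U$ is open, neither does $\overline{\RR(u_0)}$. By symmetry, we may assume that the coordinate of $u_0$ has norm less than $\varepsilon=C\varepsilon_0$. Apply the control $\delta=0$ during a short time $t_0$. This yields a state $v$ which is not a wall, and whose coordinate $y$ satisfies $\|y\|_{H^2}<\varepsilon$.

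This state is real analytic in $x$, by the parameter trick of \cite{Ang}. Indeed, for real $\lambda$, the function $r(t,x+\lambda t)$ solves \eqref{eqr} with $s=0$, with an extra term $\lambda r_x$, and with coefficients evaluated at $x+\lambda t$. If $r$ and $\bar r$ are regarded as independent unknowns, this system is holomorphic in them and in $\lambda\in\C$, $|\lambda|<1$. For small $t_0$, its Picard iterates converge in $C([0,t_0],H^2)$ uniformly in $\lambda$. So $\lambda\mapsto r(t_0,x+\lambda t_0)$ is analytic.

Now solve \eqref{relax} from $y$ with two families of constant weights $(p_j)$ and $(p_j')$. For small $t>0$, both solutions lie in $\overline{\RR(u_0)}$ by Lemma \ref{aver}, and hence satisfy $A=0$. Apply Lemma \ref{cone} to them, divide by $t$, and let $t\to0$. We obtain
\begin{equation}\label{flat}
|\langle D,\psi\rangle|\le C\sqrt\varepsilon\,\|D\|_{L^2}
\end{equation}
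for $D=\sum_j(p_j-p_j')\Phi_{s_j}(y)$. By homogeneity, \eqref{flat} holds on the closed real subspace $Z$ of $L^2$ spanned by the functions $\Phi_s(y)-\Phi_0(y)$, $s\in\R$. According to \eqref{eqr},
\[
\Phi_s(y)-\Phi_0(y)=\frac{\tanh s}{1+\nu\tanh s}\;q,\qquad
q=-8c\,\rho\cosh x\;\frac{\bar K(P^2-K^2)}{(1+|r|^2)^2}\in L^2 .
\]

The functions $\nu\mapsto a/(1+a\nu)$, $|a|<1$, span a dense subspace of $C([-1,1],\R)$, because a measure annihilating them has all its moments equal to zero. So $Z$ contains $f(\nu)q$ for every real continuous $f$. For small $\varepsilon$, the function $\nu$ is $C^1$-close to $\tanh$. It is therefore increasing on $[-1,2]$, and the values it takes on $[0,1]$ are taken nowhere else. Hence $Z$ contains $mq$ for every real continuous $m$ supported in $[0,1]$. By density, the same is true for every real measurable $m$ supported in $[0,1]$ such that $mq\in L^2$.

On $[0,1]$, the functions $K$ and $P+K$ do not vanish. If $q$ vanished identically there, we would have $v_x=v$ on $[0,1]$, and $v$ would be a wall by analyticity. Thus $q$, which is analytic, is nonzero almost everywhere on $[0,1]$.

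Take $m=\pm1/|q|$ on $[0,1]$, with the sign of $\psi\Re q$ or with that of $\psi\Im q$. In both cases $D=mq$ has norm $1$. For one of the two choices,
\[
|\langle D,\psi\rangle|\ge\frac12\int_0^1|\psi|\,dx>0 .
\]
This contradicts \eqref{flat} if $\varepsilon_0$ is small enough.
\end{proof}

\subsection{Emission and magnification of spin waves}

Let $\mathcal Y$ be the space of complex functions $f$ such that $f/(1+e^x)\in H^2$, with the corresponding norm. The map $f\mapsto e^x+f$ is continuous from $\mathcal Y$ to $\X$. To see this, use the chart $1/w$ on a right half-line where $|e^{-x}f|\le1/2$, and the chart $w$ on its complement.

Let $\mathcal D$ be the set of smooth states, equal to $M_0$ outside a compact set, such that $u(x)\notin\{e_1,-e_1,-M_0(x)\}$ for all $x$. This set is dense in $\X$. Indeed, one may mollify and truncate $u-M_0$, normalize, and then apply a small rotation, cut off far away. On a compact interval, the rotations that produce a forbidden value form a null subset of $SO(3)$. Every element of $\mathcal D$ has the form $e^x+f$ with $f\in C_c^\infty$.

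\begin{lemma}\label{dense}
Let $\Sigma$ be an infinite subset of the segment $(1-i)[0.71,0.72]$. The states
\begin{equation}\label{target}
W(x)=e^x+\sum_{j=1}^ma_je^{\kappa_jx},\qquad m\ge1,\quad a_j\in\C,\quad\kappa_j\in\Sigma,
\end{equation}
are dense in $\X$.
\end{lemma}

\begin{proof}
The map $\kappa\mapsto e^{\kappa x}\in\mathcal Y$ is holomorphic in the strip $0<\Re\kappa<1$. A continuous linear form vanishing on $e^{\kappa x}$ for $\kappa\in\Sigma$ therefore vanishes for all $\kappa$ in the strip. By Fourier inversion, every $f\in C_c^\infty$ is an integral of the functions $e^{(1/2+ik)x}$, $k\in\R$, which converges in $\mathcal Y$. So the closed span of $\{e^{\kappa x}:\kappa\in\Sigma\}$ contains $C_c^\infty$. The result follows from the density of $\mathcal D$.
\end{proof}

By \eqref{main}, modulating the internal mode produces a source proportional to $B=-b\,\ell\psi$. For $\Re\kappa>0$ and $\kappa\notin(0,1]$, set
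\[
\chi_\kappa=(\LL-1+\kappa^2)^{-1}B,\qquad\lambda(\kappa)=c(\kappa^2-1).
\]
Then
\begin{equation}\label{resp}
(\partial_t+c\LL)\big(e^{\lambda(\kappa)t}\chi_\kappa\big)=c\,e^{\lambda(\kappa)t}B .
\end{equation}

\begin{lemma}\label{tail}
If $\Re\kappa>1$, then $\chi_\kappa=O(e^{-|x|})$. If $\Re\kappa<2$, then $\chi_\kappa-\tau(\kappa)e^{\kappa x}=O(e^{2x})$ for $x\le0$. Both estimates also hold for the first two derivatives. The function $\tau$ is holomorphic and not identically zero on the connected set $\{0<\Re\kappa<2\}\setminus(0,1]$.
\end{lemma}

\begin{proof}
We have $\chi_\kappa=\frac1{2\kappa}e^{-\kappa|\cdot|}*f_\kappa$, where $f_\kappa=B+(1-V)\chi_\kappa=O(e^{-2|x|})$. The estimates and the holomorphy follow, with
\[
\tau(\kappa)=\frac1{2\kappa}\int_\R e^{-\kappa x}f_\kappa(x)\,dx .
\]
As $\kappa\to1$, the function $(\kappa^2-1)\chi_\kappa$ tends in $H^2$ to $\langle B,\rho\rangle\rho/\|\rho\|_{L^2}^2$. Since $(1-V)\rho=\rho-\rho''$ and $\rho\sim e^{-|x|}$ at infinity, we have $\int e^{-x}(1-V)\rho\,dx=2$. Hence
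\[
(\kappa^2-1)\tau(\kappa)\longrightarrow\langle B,\rho\rangle/\|\rho\|_{L^2}^2 .
\]
This limit is nonzero, because $b$, $\rho$ and $\ell\psi$ have constant signs.
\end{proof}

From now on, $\Sigma$ is the segment $(1-i)[0.71,0.72]$ with the finitely many zeros of $\tau$ removed.

\begin{proposition}\label{emit}
Let $u_*\in\U$, and let $\OO\subset\X$ be open and nonempty. There exist an open neighborhood $\NN$ of $u_*$ and $X_0>0$ such that $\RR(u)$ meets $\Gamma_X\OO$ for all $u\in\NN$ and all $X\in2\pi\mathbb N$ with $X\ge X_0$.
\end{proposition}

\begin{proof}
Choose $W\in\Gamma_{-z(u_*)}\OO$ of the form \eqref{target}. Choose $\NN\subset\U$ so small that, for $u\in\NN$, the number $|A(u)|$ is bounded above and away from zero, and $\Gamma_{-z(u)}\OO$ contains a fixed ball around $W$. Replacing $u$ by $\Gamma_{-z(u)}u$, we may assume that $z(u)=0$. It then suffices to construct states $w_X\in\Gamma_{-X}\overline{\RR(u)}$ that converge to $W$ as $X\to\infty$, uniformly in $u$. Below, $X$ is large, and the constants depend neither on $X$ nor on $u$.

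\smallskip
\emph{The modulation.} Set $T_0=X/(5\mu)$ and $T=T_0+100X$. By \eqref{spec},
\[
e^{-0.21X}\le e^{-\mu t}\le e^{-0.2X}\qquad\text{on }[T_0,T].
\]
Write $\kappa_j=(1-i)k_j$, and define
\[
\lambda_j=\lambda(\kappa_j)=2k_j^2-1-i(2k_j^2+1),\qquad
\alpha_j=\frac{a_j}{\tau(\kappa_j)}\,e^{(\kappa_j-1)X}.
\]
Then $\Re\lambda_j\ge0.008$ and $|\alpha_j|\le Ce^{-0.28X}$. We solve \eqref{main} from $u$, with $\beta=0$ on $[0,T_0)$ and
\[
\beta(t)=2\Re\Big(A^{-1}e^{c\mu t}\sum_j\alpha_je^{\lambda_j(t-T)}\Big)\qquad\text{on }[T_0,T].
\]
This is admissible, since $|\beta|\le Ce^{-0.07X}$. On $[T_0,T]$,
\[
\beta Ae^{-c\mu t}=\sum_j\big(\alpha_je^{\lambda_j(t-T)}+\alpha_j'e^{\lambda_j'(t-T)}\big),
\qquad|\alpha_j'|=|\alpha_j|,\quad\lambda_j'=\bar\lambda_j-2i\mu .
\]
Since $\Re(\lambda_j'/c)=2k_j^2-\mu>0$, we have $\lambda_j'=\lambda(\kappa_j')$ with $\Re\kappa_j'>1$. Define $S$ and $g$ by
\[
S=\sum_j\big(\alpha_je^{\lambda_j(t-T)}\chi_{\kappa_j}+\alpha_j'e^{\lambda_j'(t-T)}\chi_{\kappa_j'}\big),
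\qquad y=Ae^{-c\mu t}\psi+S+g .
\]
We have $\|S\|_{H^2}\le Ce^{-0.28X}$ on $[T_0,T]$, and $\|S(T_0)\|_{H^2}\le Ce^{-X}$. By \eqref{resp} and \eqref{asym},
\begin{equation}\label{eqg}
g_t+c\LL g=f:=-c\beta\,b\,\ell(S+g)+N(y)+\beta N_1(y),\qquad\|g(T_0)\|_{H^2}\le Ce^{-0.4X}.
\end{equation}

\smallskip
\emph{Estimate in $H^2$.} As long as $\|g\|_{H^2}\le e^{-0.28X}$, we have $\|y\|_{H^2}\le Ce^{-0.2X}$, and so $\|f\|_{H^1}\le Ce^{-0.35X}$. The semigroup $e^{-ct\LL}$ is bounded on $H^2$, and has norm at most $C(1+t^{-1/2})$ from $H^1$ to $H^2$. Hence $\|g\|_{H^2}\le CXe^{-0.35X}$. By a continuity argument, the solution exists up to time $T$, and
\begin{equation}\label{unw}
\|y\|_{H^2}\le Ce^{-0.2X},\qquad\|g\|_{H^2}\le e^{-0.34X}\qquad\text{on }[T_0,T].
\end{equation}

\smallskip
\emph{Weighted estimate.} Set $\Omega(x)=1$ for $x\ge0$ and $\Omega(x)=e^{\min(|x|,X)}$ for $x\le0$. Define
\[
\omega=\Omega^{0.7},\qquad\|g\|_{k,\omega}=\sum_{j\le k}\|\omega\,\partial_x^jg\|_{L^2}.
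\]
The kernel $G_t$ of $e^{ct(\partial_{xx}-1)}$ has modulus $Ct^{-1/2}e^{-t-x^2/(8t)}$. Since $2(0.7)^2-1=-1/50$,
\[
\int|G_t|e^{0.7|x|}dx\le Ce^{-t/50},\qquad\int|\partial_xG_t|e^{0.7|x|}dx\le C(1+t^{-1/2})e^{-t/50}.
\]
Moreover $\omega(x)\le e^{0.7|x-x'|}\omega(x')$. Write \eqref{eqg} as $g_t-c(g_{xx}-g)=\tilde f$, with $\tilde f=f+c(1-V)g$. Young's inequality gives
\begin{multline}\label{duh}
\|g(t)\|_{2,\omega}\le Ce^{-(t-T_0)/50}\|g(T_0)\|_{2,\omega}\\
+C\int_{T_0}^t\big(1+(t-t')^{-1/2}\big)e^{-(t-t')/50}\|\tilde f(t')\|_{1,\omega}\,dt' .
\end{multline}
Since $\omega\le e^{0.7X}$, we have $\|g(T_0)\|_{2,\omega}\le Ce^{0.3X}$. By Lemma \ref{tail} and the inequality $k_j>0.7$, the functions $\psi$, $\chi_{\kappa_j}$ and $\chi_{\kappa_j'}$ are bounded in the norm $\|\cdot\|_{2,\omega}$, uniformly in $X$. Using \eqref{N1}, \eqref{unw} and the decay of $b$ and $1-V$, we obtain
\[
\|\tilde f\|_{1,\omega}\le Ce^{-0.34X}+Ce^{-0.2X}\|g\|_{2,\omega}.
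\]
Let $M$ be the supremum over $[T_0,T]$ of
\[
\|g(t)\|_{2,\omega}\big/\big(e^{0.3X-(t-T_0)/100}+e^{-0.34X}\big).
\]
It is finite because $\omega$ is bounded, and \eqref{duh} gives $M\le C+Ce^{-0.2X}M$. So $M\le C$. As $T-T_0=100X$, we conclude that
\begin{equation}\label{wei}
\|g(T)\|_{2,\omega}\le Ce^{-0.34X}.
\end{equation}

\smallskip
\emph{The final pulse.} Let $v$ be the state with coordinate $y(T)$. Apply Lemma \ref{aver} with $\sigma=X$. Since $e^{cX}=e^X$, the state
\[
w_X(x)=e^Xv(x-X)
\]
belongs to $\Gamma_{-X}\overline{\RR(u)}$.

By \eqref{chart}, $v-e^x=(e^x/\rho)\,y(T)/(1-e^xr)$. For $x\le0$, the function $e^x/\rho-1$ and its derivatives are $O(e^{2x})$. Therefore
\[
v=e^x+y(T)+e^x\Theta,\qquad\|\Theta\|_{H^2(-\infty,0)}\le Ce^{-0.2X}.
\]
By the choice of $\alpha_j$, the difference $\Delta(x)=v(x)-e^{-X}W(x+X)$ is given, for $x\le0$, by
\[
\Delta=e^x\Theta+Ae^{-c\mu T}\psi
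+\sum_j\Big(\alpha_j\big(\chi_{\kappa_j}-\tau(\kappa_j)e^{\kappa_jx}\big)+\alpha_j'\chi_{\kappa_j'}\Big)+g(T).
\]
On this half-line, $e^X/(1+e^{x+X})\le\Omega\le\min(e^{|x|},e^{0.3X}\omega)$. We estimate the four terms of $\Delta$ in order, using Lemma \ref{tail} for the third and \eqref{wei} for the fourth:
\begin{align*}
\Big\|\frac{w_X-W}{1+e^x}\Big\|_{H^2(-\infty,X)}
&\le C\sum_{j\le2}\|\Omega\,\partial_x^j\Delta\|_{L^2(-\infty,0)}\\
&\le C\big(e^{-0.2X}+e^{-0.1X}+\sqrt X\,e^{-0.28X}+e^{-0.04X}\big).
\end{align*}
Thus, on $(-\infty,X)$, the function $w_X-W$ is the restriction of a function that tends to $0$ in $\mathcal Y$. By continuity of the map from $\mathcal Y$ to $\X$, the $H^2(-\infty,X)$ distance between the states $w_X$ and $W$ tends to $0$.

Finally, $1/v=(e^{-x}-r)/(1+e^{-x}r)$ is bounded in $H^2(0,\infty)$. Hence $1/w_X$ is $O(e^{-X})$ in $H^2(X,\infty)$. So the $H^2(X,\infty)$ distance from the state $w_X$ to $e_1$ tends to $0$, and the same is true of $W$. We conclude that $w_X\to W$ in $\X$.
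\end{proof}

\subsection{Return to the target, and proof of Theorem \ref{thm}}

\emph{States close to a wall.} Assume that $0<d(u_0)<\varepsilon_0$, and let $\OO$ be open and nonempty. By Proposition \ref{excite}, there exists $u_*\in\RR(u_0)\cap\U$. Let $\NN$ and $X_0$ be given by Proposition \ref{emit}.

That proposition produces the target far to the left, so we first copy $u_*$ far to the right. Apply the proposition to $Ju_*$ and the open set $J\NN$, and transform by $J$. This shows that $\RR(u_*)$ meets $\Gamma_{-X}\NN$ for all large $X\in2\pi\mathbb N$. Fix such an $X\ge X_0$, and let $u\in\NN$ satisfy $\Gamma_{-X}u\in\RR(u_*)$. Then $\RR(\Gamma_{-X}u)=\Gamma_{-X}\RR(u)$ meets $\OO$. Hence $u_0\in\G$.

Consequently, $\G$ is exactly the set of states from which the open set $\{0<d<\varepsilon_0\}$ can be reached. It is open, by continuous dependence. Since $d$ is continuous along trajectories, we also obtain the criterion
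\begin{equation}\label{crit}
u_0\notin\W\quad\text{and}\quad\inf_{\RR(u_0)}d=0\qquad\Longrightarrow\qquad u_0\in\G .
\end{equation}

\emph{Density of $\G$.} Let $w_0=e^x+f\in\mathcal D$ with $f\neq0$. This state is not a wall, and it has a coordinate in $H^2$. Lemma \ref{aver}, with $T\to0$, gives $e^{c\sigma}w_0\in\overline{\RR(w_0)}$ for every $\sigma$. As $\sigma\to-\infty$,
\[
\Gamma_{-c\sigma}(e^{c\sigma}w_0)=e^x+e^\sigma f(x-\sigma)\longrightarrow e^x\quad\text{in }\X .
\]
By \eqref{crit}, $\G$ contains the dense set $\mathcal D\setminus\{M_0\}$.

\smallskip
\emph{States of energy less than $6$.} Assume that $E(u_0)<6$, and take $\delta=0$. By \eqref{diss}, there is a sequence $u^n=u(t_n)$ along which the tangential part of $h(u)$,
\begin{equation}\label{tang}
u_{xx}+|u_x|^2u+u_1(e_1-u_1u),
\end{equation}
tends to $0$ in $L^2$. Since $\|u_x\|_{L^4}^2\le C\|u_x\|_{L^2}^{3/2}\|u_{xx}\|_{L^2}^{1/2}$, the sequence $u^n_{xx}$ is bounded in $L^2$. Any sequence of translates of $u^n$ therefore has a subsequence converging in $C^1_{\rm loc}$, and then in $H^2_{\rm loc}$, to a stationary solution of finite energy.

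For such a solution, $|u_x|^2-1+u_1^2$ and $u_2\partial_xu_3-u_3\partial_xu_2$ are constant and integrable, so they vanish. The solution is thus $\pm e_1$, a wall, or a reversed wall $R_\theta M_0(\sigma-\cdot)$.

Translate $u^n$ so that $u^n_1(0)=0$, and let $u^\infty$ be the limit of a subsequence. Suppose that $u^\infty$ is a reversed wall, or that translates by some $x_n\to\pm\infty$ have a nonconstant limit. As $u_1^n$ goes from $-1$ to $1$, its total variation is then at least $6-o(1)$. This contradicts \eqref{energy}. So $u^\infty$ is a wall and $u^n\to u^\infty$ uniformly. By interpolation, $u^n_x\to u^\infty_x$ uniformly as well.

It remains to control the tails. By \eqref{tang}, the function $m^n=u_2^n+iu_3^n$ satisfies
\[
-m^n_{xx}+\big((u_1^n)^2-|u^n_x|^2\big)m^n\longrightarrow0\quad\text{in }L^2 .
\]
For large $\Lambda$ and $n$, the coefficient of $m^n$ lies in $[1/2,1]$ on $\{|x|\ge\Lambda\}$. Multiply by $\overline{m^n}$ and integrate over this set, then use the equation for the second derivative. This gives
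\[
\limsup_n\|m^n\|_{H^2(|x|>\Lambda)}\le Ce^{-\Lambda}.
\]
Hence $u^n\to u^\infty$ in $\X$, and $\inf_{\RR(u_0)}d=0$. By \eqref{crit}, Theorem \ref{thm} is proved.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
Steer $u_0$, in some time $T$, sufficiently close to $R_{\theta_2}M_0(\cdot-\sigma_2)$. Then take $\delta=\delta_2T'/(T'-T)$ on $[T,T']$ and $\delta=\delta_2$ afterwards, with $T'$ so large that $|\delta|<\delta_0$ on $[T,\infty)$. For $t\ge T'$ we have $\int_T^t\delta=\delta_2t$. The result follows from \eqref{weak}, applied from time $T$.
\end{proof}

\begin{remark}\label{time}
No bound on the control time is valid for all $u_0\in\G$. For $v=e^{x+\zeta}$, Equation \eqref{eqv} reads
\[
\zeta_t=c\big(\zeta_{xx}-\tanh(x+s+\Re\zeta)(2\zeta_x+\zeta_x^2)\big).
\]
The nonlinear term is estimated uniformly in $s$. So $\|\zeta(t)\|_{H^2}\le Ce^{Ct}\|\zeta(0)\|_{H^2}$ as long as this bound is at most $1$, whatever the control. If $\zeta(0)$ is small enough, the state stays close to $\W$ on any given time interval.
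\end{remark}

\begin{remark}
Precession is essential. Without the first term of \eqref{sys}, one has $c=1$. Real-valued data $w$ then remain real, and Theorem \ref{thm} fails. In the proof, precession provides the exponents $\kappa$ with $0<\Re\kappa<1$ and $\Re\big(c(\kappa^2-1)\big)>0$.
\end{remark}

\end{document}
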